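# Δ-modular ILP Problems of Bounded Codimension: A Short Proof by Reduction Modulo a Prime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an integer linear program in standard form with $k$ equations, or in canonical form with $n$ variables and $n+k$ inequalities. Let $\Delta$ be the largest absolute value of a full-rank minor of its matrix, and let $\varphi$ be the input size. We give a short proof of the main theorem of Cherniavskii, Gribanov, Malyshev and Pardalos on these problems. The proof gives stronger bounds, deterministically and for both forms:

- Optimization: $2^{O(k)}\cdot\Delta^2/2^{\Omega(\sqrt{\log\Delta})}+\operatorname{poly}(\varphi)$ operations.
- Feasibility: $2^{O(k)}\cdot\Delta\log^2\Delta+\operatorname{poly}(\varphi)$ operations.

One greedily chosen linear form modulo a prime turns every level of the Jansen–Rohwedder dynamic program into a convolution. No tiling group, subdeterminant approximation or advanced discrepancy bound is needed.

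**Keywords:** integer programming, bounded subdeterminants, bounded codimension, convolution, discrepancy.

## 1 Introduction

The paper concerns the following two problems.

**Definition 1.** Given $A\in\mathbb Z^{k\times n}$ of rank $k$, $b\in\mathbb Z^k$ and $c\in\mathbb Z^n$, the *standard form* problem is
$$\max\{c^\top x: Ax=b,\ x\in\mathbb Z^n_{\ge0}\}.\tag{ILP-SF}$$

**Definition 2.** Given $A\in\mathbb Z^{(n+k)\times n}$ of rank $n$, $b\in\mathbb Z^{n+k}$ and $c\in\mathbb Z^n$, the *canonical form* problem is
$$\max\{c^\top x: Ax\le b,\ x\in\mathbb Z^n\}.\tag{ILP-CF}$$

**Definition 3.** For an integer matrix $M$, let $\Delta(M)$ be the largest absolute value of a minor of order $\operatorname{rank}M$. We write $\Delta=\Delta(A)$, and $\varphi$ for the bit length of $(A,b,c)$.

Jansen & Rohwedder [2] solve ILP-SF by repeatedly splitting a solution into two balanced parts. Their running time depends on $k$ and the largest entry of $A$. Gribanov, Shumilov, Malyshev & Pardalos [3] adapted this method to the parameter $\Delta$ and to ILP-CF. Their bound was then improved as follows.

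**Theorem 1** (Cherniavskii, Gribanov, Malyshev & Pardalos [1]). *Both ILP-SF and ILP-CF are solvable in*
$$O(\log k)^{2k}\cdot\Delta^2/2^{\Omega(\sqrt{\log\Delta})}+2^{O(k)}\operatorname{poly}(\varphi)$$
*operations. Their feasibility variants take $O(\log k)^k\cdot\Delta\log^3\Delta+2^{O(k)}\operatorname{poly}(\varphi)$ operations, with $\log^2\Delta$ in place of $\log^3\Delta$ for ILP-SF.*

The closest later work is by Gribanov, Khayaleyev, Cherniavskii, Klimenko, Malyshev & Moiseev [4]. Using the Löwner ellipsoid and Euclidean discrepancy, they solve ILP-SF in $2^{O(k)}\Delta^2\log\Delta+\operatorname{poly}(\varphi)$ operations, and they state the same bound for ILP-CF. They decide feasibility of ILP-SF in $2^{O(k)}\Delta\cdot\operatorname{poly}(\varphi)$ bit operations. These results do not imply Theorem 1: the factor $2^{\Omega(\sqrt{\log\Delta})}$ and fast feasibility for ILP-CF are both left there for future work.

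We prove the following statement, which contains all of Theorem 1.

**Theorem 2.** *Both ILP-SF and ILP-CF are solvable deterministically in*
$$2^{O(k)}\cdot\Delta^2/2^{\Omega(\sqrt{\log\Delta})}+\operatorname{poly}(\varphi)$$
*operations. Their feasibility variants take $2^{O(k)}\cdot\Delta\log^2\Delta+\operatorname{poly}(\varphi)$ operations.*

### 1.1 Summary and Comparison with Earlier Proofs

The table shows what replaces each part of the earlier arguments. Everything in its last column is proved below.

| Step | In [1] | In [4] | Here |
|---|---|---|---|
| Normalizing the columns | Nikolov's algorithm [6], iterated over $2^k$ row sets | Approximate Löwner ellipsoid, convex duality | Add a column, delete a column |
| Balancing | Jiang–Reis theorem [5] | Euclidean discrepancy | The same, with exact halves |
| Listing the states | A basis of a tiling group | Covering by parallelepipeds | Nested loops |
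| Passing to convolution | A tiling group at each level | Sparse polynomial multiplication (feasibility only) | One linear form modulo a prime |
| Tropical convolution | Two cases, several reductions | Not accelerated | One matrix product |
| Fourier precision over groups | An appendix of error analysis | Not treated | One inequality |
| Canonical form | Imported from [3] | Proof omitted | One index computation |

The halving recursion is due to [2]. The use of an ellipsoidal norm with Euclidean discrepancy is due to [4], whose authors credit a referee for the Euclidean version. The other tools are classical and are credited where they appear. Our contribution is the passage to a quotient modulo a prime, which makes the convolution independent of the shape of the state sets, together with the shortcuts in the table.

### 1.2 Outline of the Proof of Theorem 2

Both problems ask for a cheapest multiset of items from $\mathbb Z^k\times G$ with a prescribed sum, where $G$ is a finite Abelian group. We find a Euclidean norm in which every item has length at most $1$, and in which a ball of radius $6\sqrt k$ contains only $2^{O(k)}\Delta/|G|$ integer points.

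A multiset of even size can be halved with error at most $\sqrt k$. Each level of the dynamic program therefore needs only one ball of radius $2\sqrt k$.

We then choose a linear form modulo a prime $p$ that vanishes on no nonzero integer vector of length at most $6\sqrt k$. It creates no false relation $s'+s''=s$ between states of consecutive levels. Each level is thus a convolution over $\mathbb Z_p\times G$, a group of order at most $2^{O(k)}\Delta$.

### 1.3 Complexity Model and Conventions

To *solve* a problem means to return an optimal solution, or to report infeasibility or unboundedness. The *feasibility variant* is the decision problem.

We count arithmetic operations, comparisons, roundings and memory accesses on rationals of $\operatorname{poly}(\varphi)$ bits. The paper [1] nominally fixes a shorter word, but it also counts operations on rationals of polynomial size, for instance when listing its tiling group. For ILP-CF, even $\Delta$ and the transformed costs can be that long.

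In complexity bounds, $\log x$ means $\log_2\max\{x,2\}$, and $2^{O(k)}$ includes a constant factor. Empty determinants equal $1$, so $k=0$ is allowed. The coprimality and dimension assumptions of [1] are not needed.

We use polynomial-time algorithms for linear programming and for the Hermite and Smith normal forms with their unimodular multipliers [9, 10]. The only other imported algorithms are Facts 1 and 2 in Section 3: square tropical matrix multiplication, which [1] also imports, and the ordinary FFT.

## 2 A Common Form of ILP-CF and ILP-SF

As in [1], we treat both problems through one generalization.

**Definition 4.** Let $M\in\mathbb Z^{k\times m}$ have rank $k$, and let $u\in\mathbb Z^k$ and $w\in\mathbb Z^m$. Let $G$ be a finite Abelian group given as a product of cyclic groups, and let $g_0,\dots,g_m\in G$. Put
$$\sigma(y)=\Bigl(My,\ \sum_{j=1}^m y_jg_j\Bigr)\in\mathbb Z^k\times G,\qquad D=|G|\cdot\Delta(M).$$
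The *generalized problem* is
$$\min\{w^\top y:\ \sigma(y)=(u,g_0),\ y\in\mathbb Z^m_{\ge0}\}.\tag{Gen}$$
Its *relaxation* is $\min\{w^\top y: My=u,\ y\in\mathbb R^m_{\ge0}\}$.

The next reduction appears in [3] and builds on Gomory's group formulation [12]. We prove the part we need directly.

**Lemma 1.** *ILP-SF and ILP-CF reduce in polynomial time to (Gen), with the same $k$ and with $D\le\Delta$.*

*Proof.* For ILP-SF take $M=A$, $u=b$, $w=-c$ and the trivial group.

For ILP-CF let $m=n+k$. Compute unimodular $P,P'$ with $PAP'=\binom{S}{0}$, where $S$ is diagonal and nonsingular. Put $G=\mathbb Z^n/S\mathbb Z^n$. Let $\sigma(y)$ consist of the last $k$ coordinates of $Py$ and the class in $G$ of its first $n$ coordinates. Then $\sigma:\mathbb Z^m\to\mathbb Z^k\times G$ is onto and has kernel $A\mathbb Z^n$.

Hence $x\mapsto y=b-Ax$ is a bijection from the feasible points of ILP-CF onto $\{y\in\mathbb Z^m_{\ge0}:\sigma(y)=\sigma(b)\}$. Choose a rational $w$ with $A^\top w=c$, so that $w^\top y=w^\top b-c^\top x$. Multiply $w$ by a positive integer to clear denominators.

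Let $J$ index $k$ independent columns of $M$, and let $\mathbb Z^J$ be the lattice of integer vectors supported on $J$. Let $A_{\bar J}$ be $A$ without the rows in $J$. Then
$$|G|\cdot|\det M_J|=[\mathbb Z^k\times G:\sigma(\mathbb Z^J)]=[\mathbb Z^m:A\mathbb Z^n+\mathbb Z^J]=|\det A_{\bar J}|\le\Delta.$$
The first equality holds because $\sigma(\mathbb Z^J)$ projects bijectively onto $M_J\mathbb Z^k$. The third follows by deleting the coordinates in $J$. ∎

### 2.1 The Generalized Theorem and the Proof of Theorem 2

**Theorem 3.** *An instance of (Gen) of size $\varphi$ is solvable deterministically in $2^{O(k)}D^2/2^{\Omega(\sqrt{\log D})}+\operatorname{poly}(\varphi)$ operations. Its feasibility variant takes $2^{O(k)}D\log^2D+\operatorname{poly}(\varphi)$ operations.*

This is proved in Section 6.

*Proof of Theorem 2.* Apply Lemma 1 and Theorem 3. We may replace $D$ by $\Delta$, because $x^2/2^{\gamma\sqrt{\log x}}$ is increasing for $0<\gamma\le1$. ∎

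## 3 Convolution over a Finite Abelian Group

In this section $H=\mathbb Z_{d_1}\times\dots\times\mathbb Z_{d_r}$ has order $N\ge2$, and all $d_j\ge2$. Thus $r\le\log N$.

### 3.1 The Tropical Case

**Fact 1** (Williams [7]; Chan & Williams [8]). *The $(\min,+)$-product of two $\ell\times\ell$ matrices over $\mathbb Z\cup\{+\infty\}$ can be computed deterministically in $\ell^3/2^{\Omega(\sqrt{\log\ell})}$ operations.*

Bremner et al. [13] reduced convolution of sequences to this product. Identity (1) below is used in one case of the proof in [1], with subgroups $X$ and $Y$. Allowing subsets removes the case distinction.

**Lemma 2.** *For $\alpha,\beta:H\to\mathbb Z\cup\{+\infty\}$, all values $(\alpha\star\beta)(z)=\min_{g\in H}\{\alpha(z-g)+\beta(g)\}$ can be computed in $N^2/2^{\Omega(\sqrt{\log N})}$ operations, with a minimizer for each finite value.*

*Proof.* Let $j$ be the first index with $d_1\cdots d_j>\sqrt N$. Put $t=\lfloor\sqrt N/(d_1\cdots d_{j-1})\rfloor$, so that $1\le t<d_j$. Define two subsets of $H$:

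- $X$ consists of the elements whose $j$-th coordinate lies in $\{0,\dots,t-1\}$ and whose later coordinates vanish.
- $Y$ consists of the elements whose $j$-th coordinate lies in $\{0,t,2t,\dots\}\cap[0,d_j)$ and whose earlier coordinates vanish.

Division with remainder gives $X+Y=H$. Also $\sqrt N/2\le|X|\le\sqrt N$ and $|Y|\le2N/|X|\le4\sqrt N$. For $x\in X$ and $y\in Y$,
$$(\alpha\star\beta)(x+y)=\min_{g\in H}\{\alpha(x-g)+\beta(g+y)\}.\tag{1}$$
This is the product of an $|X|\times N$ matrix and an $N\times|Y|$ matrix. After padding with $+\infty$, it splits into $O(\sqrt N)$ square products of order $\lceil\sqrt N\rceil$, to which Fact 1 applies. Forming the matrices and combining the products costs $O(N^{3/2}\log N)$.

To obtain minimizers, number the elements by $\iota:H\to\{0,\dots,N-1\}$ and convolve $N\alpha$ with $N\beta+\iota$. On division by $N$, the quotient gives the value and the remainder gives a minimizer. ∎

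### 3.2 The Boolean Case

**Fact 2** (the FFT; see [11, §4.3.3]). *Two integer sequences of length $d$ with $B$-bit entries can be convolved exactly in $O(d\log d)$ operations on $O(B+\log d)$-bit numbers. The algorithm uses a table of the roots of unity of one order $O(d)$, given to $O(B+\log d)$ bits.*

Like [1] and [15], we use Bluestein's factorization [14]. We round its factors once and then apply them exactly, so no error has to be tracked through the stages of the transform.

**Lemma 3.** *For $X,Y\subseteq H$, the sumset $X+Y$ can be computed in $O(N\log N)$ operations on $O(\log^2N)$-bit numbers.*

*Proof.* Let $F=F_{d_1}\otimes\dots\otimes F_{d_r}$, where $F_d=(\omega^{2ab})_{0\le a,b<d}$ and $\omega=e^{\pi i/d}$. By the convolution theorem, the vector
$$N^{-1}\,\overline F\,(F\mathbf 1_X\cdot F\mathbf 1_Y),\tag{2}$$
with the product taken coordinatewise, counts the representations of each element as $x+y$.

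Since $\omega^{2ab}=\omega^{a^2}\omega^{-(a-b)^2}\omega^{b^2}$, each $F_d$ is a product of a diagonal, a Toeplitz and a diagonal matrix. Put $\varepsilon=1/(40N^3)$. In these factors, replace each root of unity by a fixed element of $\varepsilon\mathbb Z[i]$ within distance $\varepsilon$ of it. Call the resulting Kronecker product $\widetilde F$.

Evaluate (2) exactly with $\widetilde F$ in place of $F$, transforming one coordinate of $H$ at a time. After clearing denominators, a Toeplitz product amounts to four integer convolutions. By Fact 2 the total cost is $\sum_j(N/d_j)\cdot O(d_j\log d_j)=O(N\log N)$, and all numbers have $O(r\log N)$ bits. The tables of roots cost $O(N)$ operations: for each order, compute one primitive root by a series, and its powers with $O(\log N)$ guard bits.

When expanded, a coordinate of (2) is $N^{-1}$ times a sum of at most $N^3$ products of $9r$ roots of unity. The replacement changes it by at most
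$$N^2\bigl((1+\varepsilon)^{9r}-1\bigr)\le18r\varepsilon N^2<\tfrac12.$$
Rounding therefore recovers the counts, and their support is $X+Y$. ∎

## 4 A Euclidean Norm and a Cyclic Quotient

Multiplying $My=u$ by a unimodular matrix changes neither the solutions nor $\Delta(M)$. By the Hermite normal form, we may therefore assume that some $k$ columns of $M$ form a nonsingular upper triangular matrix.

The first lemma uses Fedorov's exchange method, as analysed in [16, 17]. Comparing an ellipsoid with the largest minor through the Cauchy–Binet formula follows [6, 4].

**Lemma 4.** *In polynomial time one can find a positive definite integer matrix $Q$ with $\det Q\le12^k\Delta(M)^2$ such that $a^\top Q^{-1}a\le1$ for every column $a$ of $M$.*

*Proof.* Maintain a list of $2k$ columns, with repetitions allowed, starting from a basis taken twice. Let $X$ be the sum of $aa^\top$ over the list. By Cauchy–Binet, every such list satisfies
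$$\det X\le\binom{2k}{k}\Delta(M)^2\le4^k\Delta(M)^2.$$
Recall that $\det(X\pm aa^\top)=(1\pm a^\top X^{-1}a)\det X$.

If a column of $M$ has $a^\top X^{-1}a>3$, append it. This multiplies $\det X$ by more than $4$. For the updated $X$, the values $a^\top X^{-1}a$ of the $2k+1$ listed columns sum to $\operatorname{tr}I_k=k$, so one of them is below $1/2$. Delete that column. This multiplies $\det X$ by more than $1/2$.

Each round at least doubles the positive integer $\det X$. The process thus stops within $2k+2\log\Delta(M)$ rounds, and $Q=3X$ has the required properties. ∎

From now on, write
$$\|v\|=\sqrt{v^\top Q^{-1}v},\qquad \mathcal B(z,R)=\{v\in\mathbb Z^k:\|v-z\|\le R\sqrt k\}.$$
We list these sets by Fincke–Pohst enumeration [18] and count with Gaussian weights, as Mazo & Odlyzko do [19]. A triangular integer basis plays the same role in [4].

**Lemma 5.** *For $z\in\mathbb Q^k$ and $R\in\{2,6\}$, the set $\mathcal B(z,R)$ has at most $2^{O(k)}\Delta(M)$ elements and can be listed in $2^{O(k)}\Delta(M)$ operations.*

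*Proof.* Completing squares gives rationals $q_j>0$ and rational linear forms $\ell_j$ with
$$\|v\|^2=\sum_{j=1}^kq_j\bigl(v_j+\ell_j(v_{j+1},\dots,v_k)\bigr)^2,\qquad\prod_jq_j=\frac1{\det Q}.\tag{3}$$
The $j$-th column $a$ of the triangular submatrix has $|a_j|\ge1$ and $a_{j+1}=\dots=a_k=0$. Hence $q_j\le\|a\|^2\le1$.

The sum of a nonnegative unimodal function over $\mathbb Z$ is at most its maximum plus its integral. So for every real $\theta$,
$$\sum_{t\in\mathbb Z}e^{-q_j(t+\theta)^2}\le1+\sqrt{\pi/q_j}\le3/\sqrt{q_j}.\tag{4}$$

Choose $v_k,v_{k-1},\dots,v_1$ in nested loops. For a tail $(v_j,\dots,v_k)$, let $E$ be the sum of the terms $j,\dots,k$ in the expansion (3) of $\|v-z\|^2$. Keep the tail only if $E\le R^2k$. The kept tails of length $k$ are exactly the points of $\mathcal B(z,R)$.

Give each tail the weight $e^{-E}$. Sum over $v_j$, then over $v_{j+1}$, and so on, using (4) each time. The total weight of all tails of this length is at most $\prod_{i\ge j}3/\sqrt{q_i}\le3^k\sqrt{\det Q}$. A kept tail weighs at least $e^{-36k}$. So the number of kept tails of each length is at most
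$$e^{36k}\,3^k\sqrt{\det Q}\le2^{O(k)}\Delta(M).$$

The admissible next coordinates of a tail form an interval. It is found by stepping outward from the integer nearest to the minimizer of the next square. The work is therefore $\operatorname{poly}(k)$ per kept tail. ∎

The next lemma replaces the tiling groups of [1]. Its greedy choice is the component-by-component construction from the theory of lattice rules; see [20, Theorem 23] and [21].

**Lemma 6.** *In $2^{O(k)}\Delta(M)\log\Delta(M)$ operations one can find a prime $p\le2^{O(k)}\Delta(M)$ and a homomorphism $h:\mathbb Z^k\to\mathbb Z_p$ such that $h(v)\ne0$ for all nonzero $v\in\mathcal B(0,6)$.*

*Proof.* List $S=\mathcal B(0,6)$. By Bertrand's postulate, a sieve finds a prime with $|S|<p\le2|S|$. No nonzero $v\in S$ lies in $p\mathbb Z^k$, since otherwise $S$ would contain the $p$ points $v/p,2v/p,\dots,v$. Assign each nonzero $v\in S$ to the last index $j$ with $v_j\not\equiv0\pmod p$.

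Put $h(v)=\sum_jh_jv_j\bmod p$, and choose $h_1,\dots,h_k$ in order. Once $h_1,\dots,h_{j-1}$ are fixed, each vector assigned to $j$ excludes exactly one value of $h_j$. Fewer than $p$ values are excluded, so a valid choice exists. Later choices do not affect these vectors. Each vector costs one inner product and one modular inversion, that is, $O(k+\log p)$ operations. ∎

## 5 The Discrepancy Estimate

We need only the classical combination of a vertex argument with random rounding; compare [22, Theorem 2.4.1 and Corollary 13.3.3]. Pairing the vectors first makes the two parts equal in size.

**Lemma 7.** *Let $a_1,\dots,a_{2\ell}\in\mathbb R^k$ satisfy $\|a_i\|\le1$ and have sum $v$. They can be split into two groups of $\ell$ vectors whose sums both lie within distance $\sqrt k$ of $v/2$.*

*Proof.* Put $d_i=(a_{2i-1}-a_{2i})/2$, so that $\|d_i\|\le1$. A sign vector $\xi\in\{\pm1\}^\ell$ sends one member of each pair to each group. The two sums are then $v/2\pm\sum_i\xi_id_i$.

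Let $\lambda$ be a vertex of the nonempty polytope $\{\lambda\in[-1,1]^\ell:\sum_i\lambda_id_i=0\}$. At most $k$ of its coordinates differ from $\pm1$. Choose independent signs $\xi_i$ with means $\lambda_i$. Since the norm is Euclidean,
$$\mathbb E\Bigl\|\sum_i\xi_id_i\Bigr\|^2=\mathbb E\Bigl\|\sum_i(\xi_i-\lambda_i)d_i\Bigr\|^2=\sum_i(1-\lambda_i^2)\|d_i\|^2\le k.$$
Some choice of signs therefore works. ∎

The algorithm never computes this split. Only its existence is used.

## 6 Proof of Theorem 3

### 6.1 The Dynamic Program

Fix $Q$, $p$ and $h$ from Section 4. Put $H=\mathbb Z_p\times G$, so that $2\le|H|\le2^{O(k)}D$.

**Lemma 8.** *Let $\rho\ge1$ be a given integer such that (Gen), if feasible, has an optimal solution with $\sum_jy_j\le2^\rho$. Then (Gen) is solvable with $\rho$ tropical convolutions over $H$ and $\rho\cdot2^{O(k)}D\log D+\operatorname{poly}(\varphi)$ further operations. For the feasibility variant, sumsets replace the tropical convolutions.*

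*Proof.* Add a variable with zero column, zero group element and zero cost. We may then require $\sum_jy_j=2^\rho$. For $0\le i\le\rho$, put
$$z_i=2^{i-\rho}u,\qquad W_i=\mathcal B(z_i,2)\times G.$$
For $s\in W_i$ define
$$f_i(s)=\min\Bigl\{w^\top y:\ \sigma(y)=s,\ \sum_jy_j=2^i,\ y\ge0\text{ integral}\Bigr\},$$
with $\min\emptyset=+\infty$. The table $f_0$ is read off the columns, and the answer is $f_\rho(u,g_0)$.

*The recursion.* We claim that for $i\ge1$ and $s\in W_i$,
$$f_i(s)=\min\{f_{i-1}(s')+f_{i-1}(s''):\ s',s''\in W_{i-1},\ s'+s''=s\}.\tag{5}$$
Adding two solutions proves "$\le$". For "$\ge$", let $y$ attain $f_i(s)$, and view it as a multiset of $2^i$ columns. Lemma 7 splits it as $y=y'+y''$, with $2^{i-1}$ columns in each part, so that
$$\|My'-z_{i-1}\|\le\|My'-\tfrac12My\|+\tfrac12\|My-z_i\|\le2\sqrt k.$$
The same holds for $y''$. Thus $\sigma(y'),\sigma(y'')\in W_{i-1}$, which proves (5).

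*The quotient.* Define $\psi:\mathbb Z^k\times G\to H$ by $\psi(v,g)=(h(v),g)$. Two points of $\mathcal B(z_i,2)$ are at most $4\sqrt k$ apart, so $\psi$ is injective on each $W_i$ by Lemma 6.

Now let $s\in W_i$ and $s',s''\in W_{i-1}$. Since $z_i=2z_{i-1}$, the $\mathbb Z^k$-part of $s'+s''-s$ has norm at most $6\sqrt k$. Lemma 6 gives
$$\psi(s')+\psi(s'')=\psi(s)\iff s'+s''=s.\tag{6}$$
Set $\alpha(\psi(s'))=f_{i-1}(s')$ for $s'\in W_{i-1}$, and $\alpha=+\infty$ elsewhere on $H$. By (5) and (6),
$$f_i(s)=(\alpha\star\alpha)(\psi(s))\qquad\text{for all }s\in W_i.$$
A level thus consists of one convolution and one pass over each of $W_{i-1}$ and $W_i$, which Lemma 5 lists. For feasibility, only the set $X=\{\alpha<+\infty\}$ matters, and we compute $X+X$.

*Recovering a solution.* Lemma 2 supplies a minimizing pair in (5) for each state of finite value. Give $(u,g_0)\in W_\rho$ multiplicity $1$. Going down the levels, add the multiplicity of each state to both members of its pair. At level $0$, assign the multiplicity of each state to a variable attaining $f_0$ there. This yields an optimal $y$ and costs $O(|H|\log|H|)$ operations per level. ∎

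### 6.2 Bounding the Number of Levels

The proximity argument of Cook, Gerards, Schrijver & Tardos [23] suffices, because its dependence on $m$ is absorbed in Section 6.3. The translation of the variables follows [2].

**Lemma 9.** *Suppose that the relaxation of (Gen) has an optimum. In polynomial time, (Gen) reduces to an instance that differs only in $(u,g_0)$, together with an integer $\rho=O((k+1)\log(mD))$ satisfying the hypothesis of Lemma 8.*

*Proof.* Compute an optimum $y^*$ of the relaxation and the integer $K=|G|\det(MM^\top)$. By Cauchy–Binet, $D\le K\le m^kD^2$.

Suppose that (Gen) is feasible. Its objective is integral and bounded below, so it has an optimum $z$. Intersect $\ker M$ with a closed orthant containing $z-y^*$. The extreme rays of this cone are spanned by vectors of minimal support in $\ker M$. By Cramer's rule, they have integer generators with entries at most $\Delta(M)$ in absolute value. Multiply these generators by $|G|$. Carathéodory's theorem then gives
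$$z-y^*=\sum_i\lambda_ir_i,\qquad\lambda_i\ge0,\quad r_i\in\mathbb Z^m,\quad\sigma(r_i)=0,\quad\|r_i\|_\infty\le D,$$
with at most $m$ terms, all in the chosen orthant.

Put $r=\sum_i\lfloor\lambda_i\rfloor r_i$. Both $y^*+r$ and $z'=z-r$ lie coordinatewise between $y^*$ and $z$, so both are nonnegative. The first is feasible for the relaxation, whence $w^\top r\ge0$. The second is therefore optimal for (Gen). It also satisfies $\|z'-y^*\|_\infty\le mK$.

Define $y^0_j=\max\{0,\lceil y^*_j\rceil-mK\}$, which does not depend on $z$. Then $0\le z'_j-y^0_j\le2mK$ for every $j$. Replace $(u,g_0)$ by $(u,g_0)-\sigma(y^0)$. Each solution $y$ of the new instance gives a solution $y+y^0$ of the old one, and $z'-y^0$ gives an optimal one. So $\rho=\lceil\log_2(2m^2K)\rceil$ works. ∎

### 6.3 Completing the Proof

Solve the relaxation first. If it is infeasible, so is (Gen). If it is unbounded, there is an integer vector $r\ge0$ with $Mr=0$ and $w^\top r<0$. Since $\sigma(|G|r)=0$, the instance is then unbounded whenever it is feasible, and only feasibility remains to be decided. For feasibility we set $w=0$. Hence we may assume that the relaxation has an optimum.

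Apply Lemmas 9, 4, 6 and 8, in this order. Since $|H|\le2^{O(k)}D$, Lemmas 2 and 3 bound the total work by
$$\rho\cdot2^{O(k)}D^2/2^{\Omega(\sqrt{\log D})}+\operatorname{poly}(\varphi)\qquad\text{and}\qquad\rho\cdot2^{O(k)}D\log D+\operatorname{poly}(\varphi)$$
for optimization and feasibility, respectively. Here $\rho=O((k+1)\log(mD))$.

If $m>2^kD$, both expressions are $\operatorname{poly}(\varphi)$.

Otherwise $\rho=O((k+1)^2\log D)$. The factor $(k+1)^2$ is absorbed by $2^{O(k)}$. In the first expression, $\log D$ is absorbed by $2^{\Omega(\sqrt{\log D})}$. In the second, it produces $\log^2D$. This proves Theorem 3, and with it Theorems 2 and 1. ∎
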